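# A Short Proof of the Generalization Bounds for Centralized and Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) can be run through a central server or over a communication graph. Sun, Shen and Tao bounded the generalization error of both modes on smooth non-convex losses. We derive both of their theorems, with the same constants, from one short lemma. The proof fixes everything except one training sample and follows the standard deviation of the models as that sample varies. It uses no spectral estimate, no recursion between coupled runs, and no conditioning on an initial period in which the sample is unused. It also removes the restriction on the learning-rate constant and the topology factor in the decentralized bound.

**Index Terms:** Federated averaging, decentralized training, generalization, algorithmic stability.

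## I. Introduction

FL trains one model on data that remain with the clients. In centralized FL (CFL), represented by `FedAvg` [3], a server averages the models of a sampled group of clients. In decentralized FL (DFL), represented by `D-FedAvg` [4], each client averages with its neighbors. Sun, Shen and Tao [1] compare the two modes through a pair of generalization bounds. Their argument uses nine lemmas and, for DFL, several matrix recursions involving the spectral gap. This leads to a question:

<p align="center"><i>How much of this analysis do the two bounds need?</i></p>

The closest existing proofs [1], [2], [6] follow the plan of Hardt, Recht and Singer [5]. They couple two runs on neighboring datasets. A cutoff lemma separates out the event that the runs diverge early, and a recursion controls their distance after the cutoff. That recursion needs a bound on the gradient change at the replaced sample. A variance assumption does not directly give one, because the iterate may already depend on that sample.

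We avoid both the cutoff lemma and this dependence, as Table I summarizes.

**Table I. Proofs of the non-convex bounds.**

| Proof | Algorithms | Gradient at the replaced sample | Early steps |
|---|---|---|---|
| Sun, Shen and Tao [1] | `FedAvg`, `D-FedAvg` | variance bound applied along the trajectory | cutoff lemmas |
| Le Bars et al. [6] | decentralized SGD | gradients assumed bounded | cutoff lemma |
| Sun and Tao [2] | `FedAvg`, `D-FedAvg` | added hypothesis on the coupling | cutoff lemma |
| This paper | `FedAvg`, `D-FedAvg` | variance at a fixed point | one integral |

Our contributions are as follows.

- We treat both algorithms with one scalar recursion for a standard deviation. It invokes the gradient variance only at the *mean* iterate, which does not depend on the varying sample.
- We cap the contribution of each use of that sample at the maximal loss. Linearity of expectation then replaces the cutoff lemma.
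- We obtain Theorems 1 and 2 of [1] for every real cutoff and every positive learning-rate constant. The DFL bound holds on every graph with its topology factor replaced by 1.

Sec. II reviews earlier work, Sec. III fixes the setting, Sec. IV states the theorems, and Sec. V concludes. The entire proof consists of the lemma in Sec. VI and the calculation in the Appendix.

## II. Related Work

**Centralized federated learning.** Bousquet and Elisseeff [7] express the expected generalization gap through the replacement of one sample. Hardt et al. [5] apply this to SGD. From them we take the expansion factor $1+\eta L$, the estimate for its products, and the idea of charging early steps to the loss bound. Kuzborskij and Lampert [8] and Zhou et al. [9] bring gradient variance into such bounds, and [1] treats partial participation with local steps. Sun and Tao [2, Theorem 5] revisit the results of [1]. They assume explicitly that the conditional expected gradient change at the replaced sample is at most $2\sigma_l$.

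**Decentralized federated learning.** Richards and Rebeschini [10] show for convex losses that the mixing matrix need not enter a stability bound. Le Bars et al. [6] extend this to non-convex Lipschitz losses, with one local step per round. The appendix of [2] also records a graph-free estimate for the averaged model. Our treatment of mixing is this known observation. Li et al. [11] combine the $\ell_2$ on-average stability of Lei and Ying [12] with a cutoff lemma.

The variance with respect to one sample is familiar from the Efron–Stein inequality [13] and is closely related to the stability notion of [12]. Our contribution is to propagate its square root along a fixed sampling schedule and to truncate the resulting sum term by term.

## III. Problem Formulation

*a) Notations.* We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. For a square-integrable vector function $X$ of a random sample $z$, let

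$$\operatorname{sd}(X)=\big(\mathbb E_z\|X-\mathbb E_zX\|^2\big)^{1/2}.$$

This is a seminorm that vanishes on constants. If $z'$ is an independent copy of $z$, expanding the squares gives

$$\operatorname{sd}(X)^2\le \mathbb E_z\|X\|^2,\qquad \mathbb E_{z,z'}\|X(z)-X(z')\|^2=2\operatorname{sd}(X)^2. \tag{1}$$

*b) Fundamental Problems.* Client $i\in[m]$ holds $S\ge2$ samples $z_{i,j}\sim\mathcal D_i$, and all samples are independent. The losses $f_i(w,z)$ are defined for $w\in\mathbb R^d$ and take values in $[0,U]$. Set

$$F_i(w)=\mathbb E_{z\sim\mathcal D_i}f_i(w,z),\qquad f_i(w)=\frac1S\sum_{j=1}^Sf_i(w,z_{i,j}).$$

The population risk is $F=\frac1m\sum_iF_i$ and the empirical risk is $f=\frac1m\sum_if_i$.

Both algorithms keep $n$ working models $x_1,\dots,x_n$, with initial values fixed independently of the data. Each of $T$ rounds has two stages.

1. **Mixing.** Simultaneously replace each $x_r$ by $\sum_sa_{rs}x_s$, where $\mathbf A=[a_{rs}]$ is nonnegative and doubly stochastic.
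2. **Local training.** Assign the models to $n$ distinct clients. Each client takes $K$ SGD steps, reading a uniformly chosen sample of its own at each step.

The steps are numbered $\tau=1,\dots,TK$ across rounds, and step $\tau$ has learning rate $\mu/\tau$. The output $w^T$ is the average of the final models. The *schedule* is the list of all chosen clients and sample indices. It is independent of the data.

*c) Centralized FL.* In `FedAvg`, all models start at $w^0$ and $a_{rs}=1/n$. Each round uses a uniformly random set of $n$ clients.

*d) Decentralized FL.* In `D-FedAvg`, $n=m$, model $i$ stays with client $i$, and $\mathbf A$ is the weight matrix of the graph.

**Generalization Gap.** The quantity to be bounded is

$$\varepsilon_G=\big|\mathbb E[F(w^T)-f(w^T)]\big|,$$

where the expectation is over the data and the schedule.

## IV. Stability and Generalization

We work under the three assumptions of [1].

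**Assumption 1.** For all $i$ and $z$, the map $w\mapsto\nabla f_i(w,z)$ is $L$-Lipschitz.

**Assumption 2.** For all $i$ and $w$, almost surely,

$$\frac1S\sum_{j=1}^S\|\nabla f_i(w,z_{i,j})-\nabla f_i(w)\|^2\le\sigma_l^2.$$

**Assumption 3.** Let $w^T$ and $\widetilde w^T$ be outputs obtained with the same schedule from datasets differing in one sample. Then, for all $i$ and $z$,

$$|f_i(w^T,z)-f_i(\widetilde w^T,z)|\le G\|w^T-\widetilde w^T\|.$$

**Discussions.** Assumptions 1 and 3 are written per sample, which is how [1] uses them in its Lemmas 3 and 6. All moments below are finite, since a gradient step of length $1/L$ shows that $\|\nabla f_i(w,z)\|^2\le2LU$. This estimate plays no other role.

The expected empirical variance of $S$ i.i.d. vectors is $(S-1)/S$ times their variance. Taking expectations in Assumption 2 therefore gives, for every fixed $w$ and $z\sim\mathcal D_i$,

$$\operatorname{sd}\big(\nabla f_i(w,z)\big)\le\sqrt{\tfrac{S}{S-1}}\;\sigma_l\le\sqrt2\,\sigma_l. \tag{2}$$

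We use Assumption 2 only through (2). From now on, write

$$N=TK,\qquad c=\mu L.$$

### A. Stability of CFL

**Theorem 1.** *Under Assumptions 1–3, for all $\mu>0$ and all real $\tau_0>0$, `FedAvg` satisfies*

$$\varepsilon_G\le\frac{2\sigma_lG}{mSL}\left(\frac{N}{\tau_0}\right)^{c}+\frac{nU\tau_0}{mS}. \tag{3}$$

*Consequently,*

$$\varepsilon_G\le\frac4S\left(\frac{\sigma_lG}{L}\right)^{\frac1{1+c}}\frac{n^{\frac c{1+c}}}{m}\,(UN)^{\frac c{1+c}}. \tag{4}$$

**Remark 1 (One sample per client).** The condition $S\ge2$ is implicit in [1]. For $S=1$, Assumption 2 holds with $\sigma_l=0$, and (4) can fail. For example, take $m=T=K=\mu=1$, $w^0=0$, $z$ uniform on $\{\pm1\}$, and loss $1-z\sin w$. The output is $z$, so $\varepsilon_G=\sin1>0$. If $\sigma_l^2$ instead bounds the variance under $\mathcal D_i$, the bound $\sqrt2\,\sigma_l$ in (2) is immediate, and our proof covers every $S\ge1$.

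### B. Stability of DFL

**Theorem 2.** *Under Assumptions 1–3, for all $\mu>0$, all real $\tau_0>0$ and all $\rho\ge1$, `D-FedAvg` satisfies*

$$\varepsilon_G\le\frac{2\sigma_lG}{SL}\,\frac{\rho}{m}\left(\frac{N}{\tau_0}\right)^{c}+\frac{U\tau_0}{S}. \tag{5}$$

*Consequently,*

$$\varepsilon_G\le\frac4S\left(\frac{\sigma_lG}{L}\right)^{\frac1{1+c}}\left(\frac\rho m\right)^{\frac1{1+c}}(UN)^{\frac c{1+c}}. \tag{6}$$

**Remark 2 (Topology).** Theorem 2 of [1] is the case $\mu\le1/L$ and $\rho=1+6\sqrt m\,\kappa_\lambda$, where $\kappa_\lambda\ge0$ is a coefficient depending on the spectrum of $\mathbf A$. The smaller value $\rho=1$ is always allowed, even if $\mathbf A$ is not symmetric or the graph is disconnected.

### C. Comparisons between CFL & DFL

Bound (4) increases with $n$, and at $n=m$ it equals (6) with $\rho=1$. Thus the CFL bound never exceeds the DFL bound, which is the comparison derived in [1]. It compares upper bounds and does not order the actual errors.

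With the other parameters fixed, (6) gives $\varepsilon_G=\mathcal O(m^{-1/(1+c)})$ on every family of graphs. The condition $\kappa_\lambda=\mathcal O(\sqrt m)$ proposed in [1] is therefore not needed to control the generalization gap of the averaged model. The graph can still affect test accuracy through the optimization error.

## V. Conclusion

Both bounds follow from three facts. Mixing does not increase the total standard deviation caused by one sample. A local step multiplies that total by at most $1+c/\tau$, and adds a further term only when the sample is read. Each reading costs at most $U$ in the generalization gap. The two algorithms differ in the proof only through the number of active clients.

## VI. Proof of the Key Lemma

Fix a position $(i,j)$, the schedule, and all samples other than $z=z_{i,j}$. Every working model is then a function of $z$, and so is the output, which we denote by $W(z)$. Let $h_\tau=1$ if position $(i,j)$ is read at step $\tau$, and $h_\tau=0$ otherwise. These numbers depend only on the schedule.

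**Lemma 1 (Sensitivity to One Sample).** *Let Assumption 1 hold. Let $z$ have any law such that $\operatorname{sd}(\nabla f_i(w,z))\le v$ for every fixed $w$. Then*

$$\operatorname{sd}(W)\le\frac{v\mu N^c}{n}\sum_{\tau=1}^N\frac{h_\tau}{\tau^{1+c}}.$$

*Proof.* Let $V_\tau$ be the value of $\sum_r\operatorname{sd}(x_r)$ after step $\tau$, so that $V_0=0$. Mixing does not increase this sum, because the columns of $\mathbf A$ sum to one:

$$\sum_r\operatorname{sd}\Big(\sum_sa_{rs}x_s\Big)\le\sum_{r,s}a_{rs}\operatorname{sd}(x_s)=\sum_s\operatorname{sd}(x_s).$$

Step $\tau$ replaces a model $x$ by $x-\frac\mu\tau g(x,z)$, where $g(\cdot,z)$ is the gradient of the loss at the sample that this model reads. Put $\bar x=\mathbb E_zx$. By the triangle inequality, (1) and Assumption 1,

$$
\begin{aligned}
\operatorname{sd}\big(g(x,z)\big)&\le\operatorname{sd}\big(g(x,z)-g(\bar x,z)\big)+\operatorname{sd}\big(g(\bar x,z)\big)\\
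&\le L\operatorname{sd}(x)+\operatorname{sd}\big(g(\bar x,z)\big).
\end{aligned}
$$

The point $\bar x$ does not depend on $z$. Hence the last term is at most $v$ if the model reads position $(i,j)$, and is zero otherwise. At most one model reads that position at any step, so

$$V_\tau\le\Big(1+\frac c\tau\Big)V_{\tau-1}+\frac{v\mu}{\tau}h_\tau.$$

Unroll this recursion using

$$\prod_{s=\tau+1}^N\Big(1+\frac cs\Big)\le\exp\Big(c\int_\tau^N\frac{ds}s\Big)=\Big(\frac N\tau\Big)^c.$$

The claim follows because $\operatorname{sd}(W)\le V_N/n$. ∎

## Appendix: Proof of Theorems

We prove (3) for both algorithms at once, with $n=m$ for `D-FedAvg`. Since

$$F(w^T)-f(w^T)=\frac1{mS}\sum_{i,j}\big[F_i(w^T)-f_i(w^T,z_{i,j})\big],$$

it suffices to bound the expectation of each bracket in absolute value. Fix $(i,j)$ and condition on the schedule and the other samples. With independent $z,z'\sim\mathcal D_i$, the conditional expectation of the bracket is

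$$\gamma=\mathbb E_{z,z'}\big[f_i(W(z),z')-f_i(W(z'),z')\big].$$

Assumption 3, the Cauchy–Schwarz inequality and (1) give $|\gamma|\le\sqrt2\,G\operatorname{sd}(W)$. By (2), Lemma 1 applies with $v=\sqrt2\,\sigma_l$. We also have $|\gamma|\le U$. Writing $B=2\sigma_lG\mu N^c/n$, we obtain

$$|\gamma|\le\min\Big\{U,\ \sum_{\tau=1}^N\frac{Bh_\tau}{\tau^{1+c}}\Big\}\le\sum_{\tau=1}^Nh_\tau\min\Big\{U,\ \frac B{\tau^{1+c}}\Big\}. \tag{7}$$

The second inequality holds because $y\mapsto\min\{U,y\}$ is subadditive on $[0,\infty)$ and $h_\tau\in\{0,1\}$.

At any step, client $i$ is active with probability $n/m$ and then reads index $j$ with probability $1/S$. Thus $\mathbb Eh_\tau=n/(mS)$. The last minimum in (7) is nonincreasing in $\tau$, so for every $\tau_0>0$,

$$\mathbb E|\gamma|\le\frac n{mS}\int_0^\infty\min\Big\{U,\frac B{s^{1+c}}\Big\}\,ds\le\frac n{mS}\Big(U\tau_0+\frac{B}{c\,\tau_0^{c}}\Big). \tag{8}$$

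Since $B/c=2\sigma_lGN^c/(nL)$, this proves (3).

The bound remains true when the first term of (3) is multiplied by $\rho\ge1$. For $n=m$, this gives (5). The two terms of the enlarged bound are equal at

$$\tau_0=\Big(\frac{2\rho\sigma_lG}{nUL}\Big)^{\frac1{1+c}}N^{\frac c{1+c}},$$

and this choice gives

$$\varepsilon_G\le\frac{2nU\tau_0}{mS}\le\frac4{mS}\Big(\frac{\rho\sigma_lG}{L}\Big)^{\frac1{1+c}}(nUN)^{\frac c{1+c}}.$$

If $\sigma_lG=0$, let $\tau_0\to0$ instead. Taking $\rho=1$ proves (4), and taking $n=m$ proves (6). ∎

**Remark 3 (Uniform stability).** The argument in [1] passes through uniform stability, using a gradient difference of at most $2\sigma_l$ between the two exchanged samples. Lemma 1 also recovers that intermediate result. Suppose two datasets differ only at $(i,j)$, with values $a$ and $b$, and that $\|\nabla f_i(w,a)-\nabla f_i(w,b)\|\le2\sigma_l$ for all $w$. Take $z$ uniform on $\{a,b\}$. Then $\operatorname{sd}(X)=\frac12\|X(a)-X(b)\|$, so the lemma applies with $v=\sigma_l$. By Assumption 3, the loss difference between $W(a)$ and $W(b)$ at any test point obeys (7), and hence (8), with the same $B$.
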